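\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathbf{Reg}}

\title{Anonymous Bandits, One Arm at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the anonymous bandits problem, a learner assigns $N$ users to $K$ arms for $T$ rounds and sees only the total rewards of groups of at least $C$ users sharing an arm. Esfandiari, Mirrokni and Schneider proved that if every arm is optimal for at least $U\ge C+1$ users, then regret $\tilde O(NC\sqrt{\alpha KT})$ is achievable, where $\alpha=\lceil K(C+1)/U\rceil$. Their proof uses batched bandits and polyhedral decompositions of bipartite graphs. We give a self-contained proof, about a page long, that uses neither: it suffices to visit the arms in cyclic order and run successive elimination. The proof also removes the factor $\sqrt\alpha$.
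\end{abstract}

\section{Introduction}

A website that learns which ads to show its users normally does so by recording who clicked on what. Its users may want the personalization without the record. One compromise, in the spirit of $k$-anonymity \citep{sweeney}, is to show the same ad to a group of users and record only the group's total number of clicks.

\citet{ems} formalized this as the problem of \emph{anonymous bandits}. Each round, a learner assigns each of $N$ users to one of $K$ arms. Any assignment is allowed, but feedback is available only as the total reward of a group of at least $C$ users on the same arm. This couples the users' learning problems, since a user can learn about an arm only while others play it too.

Their main theorem says that regret of order $\sqrt T$ is still possible when each arm is the favorite of more than $C$ users. In their proof, every user runs a batched bandit algorithm, which requests samples from the arms it still considers plausible. The requests form a weighted bipartite graph, and most of the work goes into serving them with few assignments. This is done with a family of ``anonymity polytopes'', total unimodularity, Carath\'eodory's theorem, and a partition of the arms into blocks.

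We show that this scheduling problem need not be solved. In a batch of size $D$, a user with $a$ plausible arms requests $D/a$ samples of each, but the regret bound only needs $D/K$. That is one sample of each plausible arm per $K$ assignments, which we get by serving the arms one at a time. A user who has discarded the arm being served waits on any of their own plausible arms. Waiting is cheap, because all of those arms are close to optimal for that user.

\subsection{Our results}

Suppose that every arm is optimal for at least $U\ge C+1$ users. The main result of \citet[Theorem 1 with Corollaries 1 and 2]{ems} is an efficient algorithm with regret $\tilde O(NC\sqrt{\alpha KT})$, where $\alpha=\lceil K(C+1)/U\rceil$ lies between $1$ and $K$. We prove it in a stronger form:

\begin{itemize}
\item For every $U\ge C+1$ and every $T$, Algorithm~\ref{alg:main} has regret $\tilde O(NC\sqrt{KT})$ (Theorem~\ref{thm:main}). It is deterministic and efficient, and it does not need to know $U$.
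\end{itemize}

The entire proof is in Appendices~\ref{app:elim}--\ref{app:main}. The only outside facts it uses are the two basic properties of subgaussian variables recalled in Section~\ref{sec:prelim}. We also give three supplements, none of which is needed for Theorem~\ref{thm:main}:

\begin{itemize}
\item Like the original algorithm, ours can be run in $O(\log\log T)$ batches (Corollary~\ref{cor:batch}).
\item The same two lemmas give the bound for the original algorithm itself (Corollary~\ref{cor:orig}). There too the polytopes can be dropped, since an explicit schedule achieves $\alpha=4$ (Lemma~\ref{lem:decomp}).
\item If $U\ge 2C$, a different estimator lowers the regret to $\tilde O(N\sqrt{CKT})$ (Theorem~\ref{thm:large}). Up to logarithmic factors, this matches the $\Omega(N\sqrt{CKT})$ lower bound of \citet[Theorem 3]{ems}.
\end{itemize}

\subsection{Related work}

The closest work is that of \citet{ems}, from which we take the model and two ingredients. The first is the leave-one-out estimator of Section~\ref{sec:probe}, whose guarantee we reprove. The second is our set of $K$ assignments, which appears in their greedy decomposition (their Section 3.4.1). They repeat each assignment $D$ times to meet all requests, obtain regret $\tilde O(NCK\sqrt T)$, and introduce the polytopes to improve on this for large $U$. Our contribution is the observation that these $K$ assignments already give $\tilde O(NC\sqrt{KT})$. More recently, \citet{badri} studied anonymous linear bandits. We know that paper only from its abstract, which describes successive elimination combined with greedy matching in an assignment multigraph, with regret optimal up to a factor $\sqrt{CK}$.

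Successive elimination is due to \citet{evendar}. Lemma~\ref{lem:elim} is its usual analysis \citep[see][Chapter 1]{slivkins}, with concentration proved by the method of \citet{azuma}. Versions with $O(\log\log T)$ stages were developed by \citet{cds}, \citet{perchet} and \citet{gao}, and the grid in Corollary~\ref{cor:batch} comes from this line of work.

Finally, recovering individual quantities from aggregate measurements is the subject of weighing designs \citep{hotelling,mood}. The estimator in Section~\ref{sec:large} adapts the simultaneous perturbation idea of \citet{spall}. Lemma~\ref{lem:decomp} uses the textbook construction of pairwise independent bits from inner products over $\mathbb F_2$.

\section{Model and preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$ and $\ell=\ln(2NKT^2)$. The notation $\tilde O$ hides polylogarithmic factors. A random variable $X$ is \emph{$v$-subgaussian} if $\E e^{\lambda(X-\E X)}\le e^{v\lambda^2/2}$ for every real $\lambda$. The parameter $v$ adds under sums and differences of independent variables, and Chernoff's bound gives $\Pr[|X-\E X|\ge x]\le 2e^{-x^2/(2v)}$ for $x>0$.

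All proofs are in Appendix~\ref{app:proofs}.

\subsection{Anonymous bandits}

The parameters $N,K,C,T$ are positive integers. In round $t\in[T]$ the learner chooses an assignment $\pi_t:[N]\to[K]$. It also chooses disjoint groups of users, each of size at least $C$ and each assigned to a single arm. The groups need not cover all users. A user $i$ on arm $j$ earns a fresh, independent, $1$-subgaussian reward with unknown mean $\mu_{ij}\in[0,1]$. The learner observes the total reward of each group and nothing else.

Let $j^*(i)$ be an optimal arm for user $i$, and let $\Delta_{ij}=\mu_{i,j^*(i)}-\mu_{ij}\in[0,1]$. The expected regret is
\[
\Reg=\E\Big[\sum_{i=1}^N\sum_{t=1}^T\Delta_{i,\pi_t(i)}\Big].
\]
The \emph{user-cluster assumption} with parameter $U$ is that every arm equals $j^*(i)$ for at least $U$ users $i$. We assume it throughout, with $U\ge C+1$.

\subsection{Successive elimination}\label{sec:elim}

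Our algorithms divide time into intervals of rounds, called \emph{probes}. Before each probe the learner decides which pairs $(i,j)$ it will sample, and after the probe it computes one sample for each of them. (A probe that would overrun round $T$ samples nothing.) The samples have \emph{noise $v$} if, conditioned on everything before the probe, the sample for $(i,j)$ has mean $\mu_{ij}$ and is $v$-subgaussian.

Let $m_{ij}(n)$ be the average of the first $n$ samples for $(i,j)$, and let $\rho(n)=\sqrt{2v\ell/n}$. Each user has a set $A_i$ of \emph{active} arms, initially $[K]$. Once user $i$ has at least $n$ samples of every active arm, we may \emph{prune $A_i$ at level $n$}:
\[
A_i\ \gets\ \Big\{j\in A_i:\ m_{ij}(n)>\max_{k\in A_i}m_{ik}(n)-2\rho(n)\Big\}.
\]
Pruning never empties $A_i$.

\begin{lemma}\label{lem:elim}
If the samples have noise $v$, then the following \emph{good event} has probability at least $1-1/T$. For every user $i$, the arm $j^*(i)$ is never removed from $A_i$, and every arm $j$ that survives a pruning of $A_i$ at any level $n$ has $\Delta_{ij}\le4\rho(n)$.
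\end{lemma}

Runs outside the good event contribute at most $NT\cdot(1/T)=N$ to $\Reg$.

\section{Anonymous Bandits}

\subsection{Feedback-eliciting sub-algorithm}\label{sec:probe}

Following \citet{ems}, we sample a user's reward by observing a group with and without that user. Given an assignment $\pi$, the probe plays $\pi$ for $2C+2$ rounds, numbered $0,\dots,2C+1$.

\begin{enumerate}
\item On each arm with at least $C+1$ users, split the users into blocks of size $C+1$ and add those left over to the last block. Every block has between $C+1$ and $2C+1$ members.
\item In round $0$, observe every block. In round $k\ge1$, observe every block that has a $k$th member, with that member left out.
\item The sample for the $k$th member of a block is the block's observation in round $0$ minus its observation in round $k$.
\end{enumerate}

\begin{lemma}\label{lem:probe}
This probe observes only legal groups. It gives a sample of noise $4C+1$ for every pair $(i,\pi(i))$ such that at least $C+1$ users are assigned to $\pi(i)$.
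\end{lemma}

\subsection{An algorithm for anonymous bandits}\label{sec:alg}

Algorithm~\ref{alg:main} works in \emph{sweeps}. A sweep spends one probe on each arm and then prunes.

\begin{algorithm2e}[h]
\caption{One arm at a time (halted after round $T$).}\label{alg:main}
\DontPrintSemicolon
Set $A_i\gets[K]$ for every user $i$.\;
\For{$s\gets1,2,\dots$}{
  \For{$j\gets1$ \KwTo $K$}{
    Assign user $i$ to arm $j$ if $j\in A_i$, and to arm $\min A_i$ otherwise.\;
    Probe this assignment, keeping only the samples for arm $j$. (If arm $j$ has too few users to be sampled, abort and play arbitrarily from now on.)\;
  }
  Prune every $A_i$ at level $s$.\;
}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
If $U\ge C+1$, then Algorithm~\ref{alg:main} has expected regret
\[
\Reg\le 63\,NC\sqrt{KT\ln(2NKT^2)}.
\]
In particular, its regret is $\tilde O(NC\sqrt{\alpha KT})$ for every $\alpha\ge1$.
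\end{theorem}

The idea is that the users whose favorite is $j$ never discard it, so arm $j$ always has enough users to be sampled. A sweep lasts $L=\Theta(CK)$ rounds, and after $s$ sweeps every active arm has gap $\tilde O(\sqrt{C/s})$. Summing over $T/L$ sweeps, each user loses $\tilde O(\sqrt{CLT})=\tilde O(C\sqrt{KT})$.

Batches play no part in this argument. If they are wanted for their own sake, we can prune less often.

\begin{corollary}\label{cor:batch}
Algorithm~\ref{alg:main} still has regret $\tilde O(NC\sqrt{KT})$ if it consults its feedback and prunes only after a suitable set of $O(\log\log T)$ sweeps, fixed in advance.
\end{corollary}

\subsection{Anonymous decompositions revisited}\label{sec:orig}

For completeness, we now treat the original algorithm of \citet{ems}. Call the active sets \emph{clustered} if there is an assignment $h$, with $h(i)\in A_i$ for all $i$, that puts at least $U$ users on every arm. A \emph{decomposition for demand $D$} is a list of assignments to active arms with the following property: for all $i$ and $j\in A_i$, at least $D/|A_i|$ of them put $i$ and at least $C$ other users on arm $j$. A routine has \emph{ratio $\alpha$} if it finds such a list of length at most $\alpha D+O(NK)$ whenever the active sets are clustered.

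Given such a routine, the original algorithm sets $T'=T/(\alpha(2C+2))$. It uses the grid $0=u_0<u_1<\dots<u_B=T'$ of \citet{gao}. Up to rounding, this grid is defined by $u_1=a$ and $u_b=a\sqrt{u_{b-1}}$, with $a=\Theta(\sqrt{T'})$ and $B=O(\log\log T)$. In batch $b$ the algorithm aborts if the active sets are not clustered. Otherwise it probes each assignment of a decomposition for demand $D_b=u_b-u_{b-1}$. It then prunes each $A_i$ using the samples requested so far, with the threshold set for noise $4C+1$.

As in the original pseudocode, we count $\alpha D_b$ assignments in batch $b$. Counting the extra $O(NK)$ assignments would add $O(N^2KC\log\log T)$ to the regret, both there and in the next statement. Theorem~\ref{thm:main} has no such term.

\begin{corollary}[Theorem 1 of \citealp{ems}]\label{cor:orig}
With any routine of ratio $\alpha$, the original algorithm has regret $\tilde O(NC\sqrt{\alpha KT})$.
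\end{corollary}

The polytopes were used to reach the ratio $\lceil K(C+1)/U\rceil$. A constant ratio, which is the aim behind Open Problem 1 of \citet{ems}, can be reached directly. Think of $h(i)$ as the home of user $i$, and open a random half of the arms. Users whose home is open stay there, and this lets all other users collect samples from the open arms.

\begin{lemma}\label{lem:decomp}
For every $U\ge C+1$ there is an efficient deterministic routine of ratio $4$.
\end{lemma}

\subsection{Settings with larger clusters}\label{sec:large}

When an arm has $C+d$ users, we can leave out $d$ of them at once and separate their contributions with random signs. This shortens the probe by a factor of order $d$, while its noise stays $O(C)$.

\begin{theorem}\label{thm:large}
Let $d=\min(U-C,C)\ge1$. With a randomized probe depending on $d$, Algorithm~\ref{alg:main} has regret $O(NC\sqrt{KT\ell/d})$. For $U\ge2C$ this is $O(N\sqrt{CKT\ell})$.
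\end{theorem}

\appendix

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:elim}}\label{app:elim}

\begin{proof}
Fix $(i,j)$. Let $Z_n$ be its $n$th sample minus $\mu_{ij}$, or $0$ if no $n$th sample is taken, and let $S_n=Z_1+\dots+Z_n$. The history before a probe determines whether that probe takes the $n$th sample, and if it does, this history also determines $S_{n-1}$. Conditioning on this history for each probe, and using $Z_n=0$ when no probe takes the sample, we get $\E e^{\lambda S_n}\le e^{v\lambda^2/2}\,\E e^{\lambda S_{n-1}}$. Hence $\E e^{\lambda S_n}\le e^{nv\lambda^2/2}$, and Chernoff's bound gives $\Pr[|S_n|\ge n\rho(n)]\le2e^{-\ell}$. Take a union bound over $i$, $j$ and $n\le T$. With probability at least $1-2NKTe^{-\ell}=1-1/T$,
\[
|m_{ij}(n)-\mu_{ij}|<\rho(n)\quad\text{whenever $m_{ij}(n)$ is defined.}
\]

Assume this holds, and consider a pruning of $A_i$ at level $n$ with $j^*=j^*(i)$ still active. We omit the argument $n$. Every $k\in A_i$ satisfies
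\[
m_{ik}<\mu_{ik}+\rho\le\mu_{ij^*}+\rho<m_{ij^*}+2\rho.
\]
So $j^*$ survives, and by induction it is never removed. Every survivor $j$ satisfies
\[
\mu_{ij}>m_{ij}-\rho>m_{ij^*}-3\rho>\mu_{ij^*}-4\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
The groups observed in a round are disjoint, and each consists of at least $C$ users on one arm. Let $i$ belong to a block $G$ on arm $j$. The sample for $i$ has mean
\[
\sum_{g\in G}\mu_{gj}-\sum_{g\in G\setminus\{i\}}\mu_{gj}=\mu_{ij}.
\]
It is a signed sum of $2|G|-1\le4C+1$ fresh, independent, $1$-subgaussian rewards, so it is $(4C+1)$-subgaussian.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
A probe has length $p=2C+2$ and noise $v=4C+1$, and a sweep has length $L=Kp$. Assume the good event of Lemma~\ref{lem:elim}. Each arm $j$ stays active for the at least $U\ge C+1$ users with $j^*(i)=j$, and all of them are assigned to $j$ when its turn comes. So the algorithm never aborts, and each sweep gives one sample for every pair $(i,j)$ with $j\in A_i$. In particular, pruning at level $s$ is possible after sweep $s$.

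Fix a user. The first sweep costs this user at most $\min(L,T)\le\sqrt{LT}$. For $s\ge1$, sweep $s+1$ begins only if $s\le T/L$. During it the user plays only arms that survived pruning at level $s$, so each round costs at most $4\rho(s)$. Since $\sum_{1\le s\le x}s^{-1/2}\le2\sqrt x$, the user's total cost is at most
\[
\sqrt{LT}+\sum_{1\le s\le T/L}4L\sqrt{\frac{2v\ell}{s}}\ \le\ \big(1+8\sqrt{2v\ell}\big)\sqrt{LT}.
\]
Sum over the users, and add $N$ for the runs outside the good event. As $v\ell\ge1$ and $2+8\sqrt2<14$, we obtain
\begin{equation}\label{eq:main}
\Reg\le14\,N\sqrt{pv\,KT\ell}.
\end{equation}
Finally, $pv\le20C^2$ and $14\sqrt{20}<63$.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the supplements.

\subsection{Proof of Corollary~\ref{cor:batch}}

\begin{proof}
Keep the notation above and let $M=T/L$. If $M\le1$, any play has regret at most $NT\le N\sqrt{LT}$. Otherwise let $B=\lceil\log_2\log_2T\rceil$, and prune only after the sweeps $s_b=\lceil M^{1-2^{-b}}\rceil$ for $0\le b\le B$. Then $s_0=1$, and $s_B\ge M/2$ because $M^{2^{-B}}\le2$. Setting $s_{B+1}=M$, we have $s_b\le2\sqrt{Ms_{b-1}}$ for $1\le b\le B+1$.

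On the good event, the first sweep costs a user at most $\sqrt{LT}$, as before. For $1\le b\le B+1$, the rounds $t\le T$ with $Ls_{b-1}<t\le Ls_b$ cost that user at most
\[
4Ls_b\,\rho(s_{b-1})\le8\sqrt{2v\ell LT}.
\]
These ranges cover all remaining rounds, so \eqref{eq:main} holds with an extra factor $B+1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:orig}}

\begin{proof}
Let $p=2C+2$ and $v=4C+1$, and assume the good event. The assignment $h=j^*$ shows that the active sets are always clustered, so the algorithm never aborts. Batch $b$ lasts at most $\alpha pu_b$ rounds. In particular, the first batch costs each user $O(\alpha pa)=O(\sqrt{\alpha pT})$.

Each batch $b$ supplies at least $D_b/K$ samples of every active pair. So for $b\ge2$, the pruning before batch $b$ has level at least $u_{b-1}/K$, and this batch costs each user at most
\[
\alpha pu_b\cdot4\rho(u_{b-1}/K)=O\big(\alpha pa\sqrt{v\ell K}\big)=O\big(C\sqrt{\alpha KT\ell}\big).
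\]
Sum over the $N$ users and the $O(\log\log T)$ batches, and add $N$ for the runs outside the good event.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

\begin{proof}
Since the active sets are clustered, we can match $C+1$ copies of every arm to distinct users for whom that arm is active. Sending the unmatched users to arbitrary active arms gives homes $h(i)\in A_i$ such that every arm is home to at least $C+1$ users.

Let $q=2^r$ satisfy $K<q\le2K$, and identify the arms with distinct nonzero vectors of $\mathbb F_2^r$. For $x\in\mathbb F_2^r$, call arm $j$ \emph{open} if $\langle x,j\rangle=1$. For each $x$, output $R=\lceil4D/q\rceil+K$ assignments. In these, users with an open home stay at home, and every other user $i$ cycles through $A_i$. Every open arm then has at least $C+1$ users. A cycling user visits each active arm at least $\lfloor R/|A_i|\rfloor\ge4D/(q|A_i|)$ times.

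Let $j\in A_i$. If $j=h(i)$, then $j$ is open for $q/2$ values of $x$, which gives $qR/2\ge D$ suitable assignments. If $j\ne h(i)$, the two vectors are linearly independent. So there are $q/4$ values of $x$ for which $j$ is open and $h(i)$ is not, which gives at least $D/|A_i|$ suitable assignments. The list has length $qR\le4D+2K(K+1)$, and this is $4D+O(NK)$ because $K\le N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

\begin{proof}
To probe an arm $j$ with at least $C+d$ users, split these users into blocks of sizes between $C+d$ and $2(C+d)-1<4C$. Split each block into $\lceil4C/d\rceil$ possibly empty pieces of size at most $d$. The blocks are handled in parallel and each piece takes two rounds, so the probe has length $p=2\lceil4C/d\rceil\le10C/d$.

For a piece $P$ of a block $G$, draw fresh, independent, uniform signs $\eps_g$ for $g\in P$. In one round, observe the total $Y^+$ of $G\setminus\{g\in P:\eps_g=-1\}$. In the next, observe the total $Y^-$ of $G\setminus\{g\in P:\eps_g=1\}$. Both groups have at least $C$ members. The sample for $i\in P$ is $X_i=\eps_i(Y^+-Y^-)$. We have
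\[
X_i-\mu_{ij}=\sum_{g\in P\setminus\{i\}}\eps_i\eps_g\,\mu_{gj}+W,
\]
where, given the signs, $W$ is a signed sum of at most $8C$ independent, centered, $1$-subgaussian variables. The products $\eps_i\eps_g$ for $g\ne i$ are independent uniform signs. Hence $\E X_i=\mu_{ij}$, and since $\cosh x\le e^{x^2/2}$,
\[
\E e^{\lambda(X_i-\mu_{ij})}\le e^{8C\lambda^2/2}\prod_{g\in P\setminus\{i\}}\cosh(\lambda\mu_{gj})\le e^{9C\lambda^2/2}.
\]
So the samples have noise $v=9C$. Since $U\ge C+d$, Algorithm~\ref{alg:main} with this probe never aborts on the good event. The derivation of \eqref{eq:main} therefore applies unchanged, now with $pv\le90C^2/d$.
\end{proof}

\end{document}
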